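# EXACT CONTROL CONDITIONS FOR A COMPOSITE RESOLVENT ITERATION IN $\ell^p$, $p\ne2$, AND RELATED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite resolvent iteration of Su and Qin with arbitrary positive resolvent parameters and $\sup_n\beta_n<1$. Two conditions are imposed: the anchor weights have infinite sum, and their sum over one unit of resolvent time tends to zero. Let the space be separable, uniformly convex and uniformly smooth, with a weakly continuous duality map of gauge $t^{p-1}$, $p\neq2$. We prove that the two conditions guarantee strong convergence for every $m$-accretive operator with a zero if and only if no norm-one complemented subspace carries a one-parameter isometry group with a nonconstant periodic orbit. We also prove that both conditions are necessary in every infinite-dimensional reflexive space with a weakly continuous duality map. They are therefore necessary and sufficient in real $\ell^p$, $1<p<\infty$, $p\ne2$, although they are not sufficient in $\ell^2$.

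*AMS Mathematics Subject Classification (2020):* 47H06, 47J25, 47H20, 46B04

*Key words and phrases:* Accretive operator, Resolvent, Halpern iteration, Weakly continuous duality map, $L^p$-projection

## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space. An operator $A\subset E\times E$ is $m$-accretive when each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is a nonexpansive mapping defined on all of $E$. We write $C=\overline{D(A)}$ and $F=A^{-1}(0)$, and we always suppose $F\neq\emptyset$. To find a point of $F$, Su and Qin [24] proposed the scheme

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)J_{r_n}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)J_{r_n}z_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{1.1}$$

Here $u,x_0\in C$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $r_n>0$. For $\beta_n=0$, $\gamma_n=1$ this is the resolvent version of Halpern's iteration [13], studied by Kim and Xu [16] and Xu [26].

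The theorems of [24] concern uniformly smooth spaces and reflexive spaces with a weakly continuous duality map, such as $\ell^p$. They require $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$, and bounded variation of all four sequences. Their proof also uses $\inf(\gamma_n-\beta_n(2-\gamma_n))>0$, which implies $\sup\beta_n<1$.

For $\beta_n=0$, $\gamma_n=1$, Aoyama and Toyoda [1] removed the variation conditions in uniformly convex spaces with a uniformly Gâteaux differentiable norm. They kept $\inf r_n>0$. Vanishing $r_n$ are treated in [27], for equilibrium problems, through conditions on $\alpha_n/r_n^2$, or on $\alpha_n/r_n$ under an extra hypothesis on the problem. The difficulty with small steps is resonance. Cominetti, Peypouquet and Sorin [8] showed that an irregular anchor weight can destroy convergence of the corresponding flow in Hilbert space.

Borrowing Halpern's word, we call the four parameter sequences *acceptable for $E$* if (1.1) converges strongly to a point of $F$ for all $A$, $u$ and $x_0$. Our aim is to determine the acceptable parameters. The conditions are

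$$\text{(C1)}\quad\sum_{n}\alpha_n=\infty,\qquad\qquad\text{(C2)}\quad\omega_m:=\sum_{\substack{n\ge m\\ r_{m+1}+\dots+r_n\le1}}\alpha_n\longrightarrow0 .$$

Condition (C2) holds whenever $\alpha_n/\min\{1,r_n\}\to0$. If $\inf r_n>0$, it just says that $\alpha_n\to0$.

We say that $E$ *admits a rotation* if the range $Y$ of some linear projection of norm one carries a strongly continuous group $(G_t)$ of linear isometries such that

$$G_te=(\cos t)e+(\sin t)e'\qquad(t\in\mathbb R)\tag{1.2}$$

for some nonzero $e,e'\in Y$. The vectors $e,e'$ then span a Euclidean plane. It is enough that such a group has a nonconstant relatively compact orbit, for example a periodic one. Indeed, that orbit is almost periodic, and its cosine and sine means at a suitable nonzero frequency satisfy (1.2) after rescaling time.

We use the following hypothesis.

**(H)** *$E$ is separable, uniformly convex and uniformly smooth, and has a weakly continuous duality map with gauge $t^{p-1}$, where $1<p<\infty$, $p\ne2$.*

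In infinite dimensions the gauge is automatically a multiple of a power (Lemma 2), so the last part of (H) excludes only the exponent $2$.

Under (H) and $\sup\beta_n<1$, Theorems 1 and 3 show that (C1) and (C2) are sufficient exactly when $E$ admits no rotation. Thus a linear obstruction decides the nonlinear problem. Theorem 2 shows that both conditions are necessary in every infinite-dimensional reflexive space with a weakly continuous duality map. The necessity of (C1) is not formal, because convergence to *any* zero is allowed. It extends to these spaces the failure of strong convergence of the proximal point algorithm, found in Hilbert space by Güler [12].

The link between rotations and asymptotic behaviour is known for linear operators (Lyubich [21], Glück [11]) and for nonexpansive mappings in finite dimensions (Lemmens and van Gaans [18]). Here the operators are nonlinear and the orbits need not be relatively compact. We work in an ultrapower and use its $L^p$-projections. We now collect the tools.

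For a gauge $\varphi$ put $\Phi(t)=\int_0^t\varphi$. The duality map $J_\varphi$ is the subdifferential of $\Phi(\|\cdot\|)$. It is *weakly continuous* if it is single-valued and weak-to-weak* sequentially continuous. This property passes to closed subspaces. Integrating $J_\varphi$ along a segment gives the following standard fact.

**Lemma 1** (cf. [19]). *If $J_\varphi$ is weakly continuous, then $x\mapsto\Phi(\|x-v\|)-\Phi(\|x\|)$ is weakly sequentially continuous for each $v$.*

We write $j$ for the duality map with gauge $t^{p-1}$, and put

$$\Delta_v(x)=\|x-v\|^p-\|x\|^p .$$

The unit vectors of $\ell^p$ are denoted by $e_k$.

**Lemma 2.** *Let $E$ be infinite-dimensional and reflexive, with a weakly continuous duality map. Then its gauge is a multiple of $t^{p-1}$ for some $1<p<\infty$. For any numbers $\delta_k>0$ there are linear contractions $L:\ell^p\to E$ and $L':E\to\ell^p$ with $\|L'Le_k-e_k\|\le\delta_k$ for all $k$.*

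*Proof.* The first part is Bohnenblust's argument [6]. Take unit vectors $x$ and $x_n\rightharpoonup0$. By Lemma 1,
$$\Phi^{-1}(\Phi(a)+\Phi(b))=\lim_n\|ax+bx_n\|\qquad(a,b\ge0),$$
and the right side is homogeneous. Hence $s\mapsto\Phi(\lambda\Phi^{-1}(s))$ is additive, and so linear, for each $\lambda>0$. Thus $\Phi(\lambda t)\Phi(1)=\Phi(\lambda)\Phi(t)$, and $\Phi$ is a multiple of a power.

Put $x_n^*=jx_n\rightharpoonup0$ and $q=p/(p-1)$. For all $x\in E$, $x^*\in E^*$, $a\in\mathbb R$,
$$\lim_n\|x+ax_n\|^p=\|x\|^p+|a|^p,\qquad\limsup_n\|x^*+ax_n^*\|^q\le\|x^*\|^q+|a|^q .$$
For the second relation, take norming unit vectors $v_n$ and a subsequence with $v_n\rightharpoonup v$. Then $\|v_n-v\|^p\to1-\|v\|^p$. The norm in question equals $\langle v,x^*\rangle+a\langle v_n-v,x_n^*\rangle+o(1)$, and Hölder's inequality applies.

Let $\eta_k>0$ be summable. By compactness of finite-dimensional spheres, we may pass to a subsequence such that
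$$\|x+ax_k\|^p\le(1+\eta_k)^p(\|x\|^p+|a|^p)\qquad(x\in\operatorname{span}\{x_l:l<k\}).$$
We also require the same for $(x_k^*)$ with exponent $q$, and $|\langle x_k,x_l^*\rangle|\le\eta_{\max\{k,l\}}$ for $k\ne l$. Put $\theta_k=\prod_{l\ge k}(1+\eta_l)^{-1}$. Then $Le_k=\theta_kx_k$ and $L'x=(\theta_k\langle x,x_k^*\rangle)_k$ define contractions, and
$$\|L'Le_k-e_k\|\le1-\theta_k^2+k\eta_k+\sum_{l>k}\eta_l .$$
This is at most $\delta_k$ for a suitable choice of $(\eta_k)$. □

For the rest of this section, assume (H). Bounded subsets of $E$ are then weakly metrizable. Put
$$D_V=\{w:\ \|a\|\le V\text{ for some }a\in Aw\}.$$
We use the following classical facts [3].

- $A$ generates a contraction semigroup $S(t)$ on $C$, whose set of fixed points is the closed convex set $F$.
- If $w\in D_V$, then $S(t)w$ stays in $D_V$, is $V$-Lipschitz in $t$, and solves $w'\in-Aw$ almost everywhere.

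By Lemma 1, $x_k\rightharpoonup x$ and $\|x_k-J_1x_k\|\to0$ imply $x\in F$.

**Lemma 3** (Reich [23]). *The strong limit $Qu=\lim_{r\to\infty}J_ru$ exists and lies in $F$. It satisfies $\langle u-Qu,j(f-Qu)\rangle\le0$ for all $f\in F$.*

In a uniformly convex and uniformly smooth space, the *barycenter* of $z_1,\dots,z_n$ with probability weights $\lambda_i$ is the unique minimizer $b$ of $\sum\lambda_i\|z_i-b\|^p$. It is characterized by $\sum\lambda_ij(z_i-b)=0$.

The function $\|\cdot\|^p$ is uniformly convex on bounded sets [25]. Hence, on bounded sets, almost minimizers are uniformly close to $b$, and $b$ depends uniformly continuously on the points and weights.

We call a set *stable* if it contains all barycenters of its points. A stable set is convex, since the barycenters of two points fill their segment. The set $C$ is stable: if $z_i\in C$, then $J_rz_i\to z_i$ as $r\to0$, so $J_rb$ is an almost minimizer and tends to $b$.

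**Lemma 4** (cf. Beauzamy and Maurey [4]). *A closed stable subspace $Z$ of a uniformly convex and uniformly smooth space is the range of a linear projection $P$ with $\|P\|\le1$ and $\langle Px,jz\rangle=\langle x,jz\rangle$ for all $x$ and all $z\in Z$.*

*Proof.* Fix $x$. For $z_1,\dots,z_n\in Z$ and any weights, the barycenter $b\in Z$ satisfies $\sum\lambda_i(\|z_i-b\|^p-\|z_i-x\|^p)\le0$. By the minimax theorem and weak compactness, some $v\in Z$ satisfies $\|z-v\|\le\|z-x\|$ for all $z\in Z$.

Hence $\|z-tv\|\le\|z-tx\|$ for all real $t$. Differentiation at $t=0$ gives $\langle v,jz\rangle=\langle x,jz\rangle$. These equations determine $v=Px$ uniquely and linearly. The choice $z=v$ gives $\|v\|\le\|x\|$. □

A linear projection $R$ is an *$L^p$-projection* if $\|x\|^p=\|Rx\|^p+\|x-Rx\|^p$ for all $x$.

**Lemma 5.** (i) (Behrends et al. [5, Chapter 1]) *For $p\neq2$, the $L^p$-projections of a real Banach space commute. They form a complete Boolean algebra, in which monotone nets converge strongly.*

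(ii) (Weil; see [14, (9.1)]) *A continuous homomorphism of $\mathbb R$ into a locally compact group either has relatively compact range or is a topological isomorphism onto a closed subgroup.*

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\tilde E\supset E$ be the ultrapower. It is uniformly convex and uniformly smooth. Its duality map and its barycenters are computed termwise. For $\tilde x=[x_k]\in\tilde E$, let $\pi\tilde x$ be the weak limit of $x_k$ along $\mathcal U$. Weak continuity gives

$$\langle e,j\tilde x\rangle=\langle e,j\pi\tilde x\rangle,\qquad\|\tilde x-e\|^p=\|\tilde x\|^p+\Delta_e(\pi\tilde x)\qquad(e\in E).\tag{1.3}$$

In particular, $\pi$ preserves barycenters and is an $L^p$-projection of $\tilde E$ onto $E$. The next lemma is the geometric core of the paper.

**Lemma 6.** *Let $Z$ be a separable closed stable subspace of $\tilde E$, and let $(U_t)$ be a strongly continuous group of linear isometries of $Z$. Then $Z=Z_c\oplus_pZ_d\oplus_pZ_1$, with invariant summands, such that:*

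(i) *$\pi=0$ on $Z_1$;*

(ii) *all orbits in $Z_c$ are relatively compact;*

(iii) *for $z\in Z_d$ we have $U_tz\rightharpoonup0$ as $|t|\to\infty$, and for each $N$,*
$$\Big\|\sum_{i=1}^NU_{s_i}z\Big\|^p\to N\|z\|^p\quad\text{as }\min_{i\ne l}|s_i-s_l|\to\infty .$$

*Proof.* Let $P$ be given by Lemma 4. Put $Z_0=\overline{PE}$ and $Z_1=Z\cap\ker\pi$. By (1.3),

$$\langle Pe,jz\rangle=\langle e,j\pi z\rangle\qquad(e\in E,\ z\in Z).\tag{1.4}$$

For $z\in Z_1$, the derivative of $s\mapsto\|z+sPe\|^p$ is therefore $p\langle e,j(s\pi Pe)\rangle$, which does not depend on $z$. Thus $\|z+Pe\|^p=\|z\|^p+\|Pe\|^p$.

If $z\in Z$ and $z_0$ is its nearest point in $Z_0$, then $j(z-z_0)$ vanishes on $PE$. By (1.4), $z-z_0\in Z_1$. Hence $Z=Z_0\oplus_pZ_1$. Formula (1.4) also shows that the duality map of $Z_0$ is weakly continuous.

We claim that the Boolean algebra of $L^p$-projections of $Z_0$ is atomic. Otherwise, take a nonzero $R$ with no atom below it and a unit vector $z$ in its range. By Lemma 5(i), $R'\mapsto\|R'z\|^p$ is an atomless probability measure on $\{R'\le R\}$. The closed span of the vectors $R'z$ then contains $L^p(0,1)$ isometrically.

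But the duality map of $L^p(0,1)$ is not weakly continuous. Indeed, let $g$ be $1$-periodic, equal to $2$ on $(0,\frac13)$ and to $-1$ on $(\frac13,1)$. Then $g(n\,\cdot)\rightharpoonup0$, while $jg(n\,\cdot)\rightharpoonup(2^{p-1}-2)/3\neq0$. This proves the claim.

Thus $Z_0$ is the $\ell^p$-sum of the ranges of its atoms. Let $R$ be such an atom, regarded as a projection on $Z$, and let $W=RZ$. Each $U_tRU_{-t}$ is an atom, so it equals $R$ or vanishes on $W$. By strong continuity it always equals $R$. Consequently $W$, $Z_0$ and $Z_1$ are invariant.

The space $W$ satisfies (H). By (1.3), it is a minimal $L^p$-summand of its own ultrapower $\tilde W$, and the complementary summand consists of the classes with weak limit zero. For any sequence $(t_k)$, the operators $U_{t_k}$ induce a surjective isometry of $\tilde W$. This isometry maps $W$ onto a minimal $L^p$-summand, hence onto $W$ or into the complementary summand. So, along $\mathcal U$, the operators $U_{t_k}|_W$ converge either strongly to a surjective isometry or weakly to $0$.

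The weak operator closure of $\{U_t|_W\}$ is compact and metrizable. We have shown that its nonzero elements are surjective isometries. On isometries the weak and strong operator topologies agree, by uniform convexity. Hence these nonzero elements form a locally compact group. By Lemma 5(ii), either all orbits in $W$ are relatively compact, or $U_t|_W\to0$ weakly as $|t|\to\infty$.

Let $Z_c$ and $Z_d$ be the closed sums of the spaces $W$ of the first and second kind. Only the last formula remains to be proved. Order the times so that $s_1<\dots<s_N$ and apply $U_{-s_1}$. The sum becomes $z$ plus a term tending weakly to zero. Lemma 1 in $Z_0$ and induction on $N$ finish the proof. □

That last computation is the one behind the Blum–Hanson property of $\ell^p$; see [22].

Let $T_n$ be the nonexpansive mapping which sends $x_n$ to $y_n$ in (1.1). A *free orbit* is a sequence $x_{n+1}=T_nx_n$ with $x_0\in C$. For such an orbit write
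$$a_n=J_{r_n}x_n,\qquad b_n=J_{r_n}z_n,\qquad\tau_n=(1-\beta_n)(2-\gamma_n)r_n .$$
We also use the random times
$$\xi_n=r_n\chi_n(X_n+\chi_n'X_n').$$
All variables on the right are independent. The $X_n,X_n'$ are exponential with mean $1$, and $\chi_n,\chi_n'$ are Bernoulli with means $1-\beta_n$ and $1-\gamma_n$. Thus $\mathbb E\xi_n=\tau_n$ and $(1-\beta_n)r_n^2\le\operatorname{Var}\xi_n\le6r_n^2$.

The first estimate is a version of Kobayashi's inequality [17].

**Lemma 7.** *For a free orbit, $w\in D_V$ and $m\le n$,*
$$\|x_n-S(\tau_m+\dots+\tau_{n-1})w\|\le\|x_m-w\|+V\Big(6\sum_{m\le i<n}r_i^2\Big)^{1/2}.$$

*Proof.* Put $d=\|x_m-w\|$. Say that a random variable $\Theta\ge0$ *controls* $x$ if
$$\|x-S(t)w\|\le d+V\,\mathbb E|t-\Theta|\qquad(t\ge0).$$
The constant $0$ controls $x_m$. A convex combination of controlled points is controlled by the corresponding mixture.

Suppose that $\Theta$ controls $x$, and put $\psi(t)=\|J_rx-S(t)w\|$. Accretivity gives $r\psi'+\psi\le\|x-S(t)w\|$ almost everywhere. Also $\psi(0)\le d+V(\mathbb E\Theta+r)$. Integration yields
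$$\psi(t)\le d+Ve^{-t/r}(\mathbb E\Theta+r)+\frac Vr\int_0^te^{-s/r}\,\mathbb E|t-s-\Theta|\,ds=d+V\,\mathbb E|t-\Theta-rX|,$$
where $X$ is an independent exponential variable with mean $1$. So $\Theta+rX$ controls $J_rx$.

It follows that $\xi_m+\dots+\xi_{n-1}$ controls $x_n$. Take for $t$ the mean of this sum. □

The second estimate is related to the Hilbert space theorem of Brézis and Lions [7]. Its proof follows the random walk idea of Baillon and Bruck [2] and of Cominetti, Soto and Vaisman [9].

**Lemma 8.** *Let $0\in F$, $R>0$ and $0<\theta\le1$. Consider free orbits with $\|x_0\|\le R$ and with $\beta_i\le1-\theta$, $r_i\le1$ for $i<n$. Then $\|x_n-J_1x_n\|\to0$ uniformly as $\sigma=\sum_{i<n}r_i^2\to\infty$.*

*Proof.* Define a continuous-time walk on the symbols $x_i,a_i,b_i$ as follows.

- From $x_{i+1}$ it passes at once to $x_i$ with probability $\beta_i$, and otherwise to $b_i$.
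- At $b_i$ it waits an exponential time with mean $r_i$. It then passes to $x_i$ with probability $\gamma_i$, and otherwise to $a_i$.
- At $a_i$ it waits an exponential time with mean $r_i$, and then passes to $x_i$.
- It stops at $x_0$.

Take two independent walks. One starts at $x_n$. The other starts at $J_1x_n$, waits an exponential time with mean $1$, and passes to $x_n$.

Each waiting state $v$ equals $J_r\bar v$, where $r$ is its mean waiting time and $\bar v$ is the mean of the next waiting or terminal state. For two such states, accretivity gives
$$\frac{\|\bar v-v'\|-\|v-v'\|}{r}+\frac{\|v-\bar v'\|-\|v-v'\|}{r'}\ge0 .$$
By convexity, the distance between the walks is a submartingale until one of them stops. Optional stopping gives
$$\|x_n-J_1x_n\|\le2R\,\mathbb P(\Omega),$$
where $\Omega$ is the event that the walks are never at the same $b_i$ at the same time.

Let $\Lambda_i$ be the difference of their arrival times at $x_i$. Then $\mathbb E|\Lambda_n|=1$ and $\Lambda_i=\Lambda_{i+1}+\xi_i-\xi_i'$, where $\xi_i'$ is an independent copy of $\xi_i$.

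Condition on both walks up to $x_{i+1}$, and put $l=|\Lambda_{i+1}|$, $r=r_i$. They meet at $b_i$ with probability at least $\theta^2e^{-l/r}$. Also
$$\mathbb E|\Lambda_i|-l\le2\,\mathbb E(\xi_i-l)^+\le(4r+2l)e^{-l/r}.$$
Put $\lambda=\sigma^{1/3}$ and $c=(4+2\lambda)/\theta^2$. Then
$$\mathbb E\big[(|\Lambda_i|+c)\mathbf 1_{\text{no meeting at }b_i}\big]-(l+c)\le2(l-\lambda)e^{-l/r}\le2re^{-\lambda/r}\le4r^2/\lambda^2 .$$
Iteration gives $\mathbb E[|\Lambda_0|\mathbf 1_\Omega]\le1+c+4\sigma/\lambda^2=O(\sigma^{1/3})$.

The increments $\xi_i-\xi'_i$ have total variance at least $2\theta\sigma$, and their third absolute moments sum to $O(\sigma)$. The Berry–Esseen theorem gives $\mathbb P(|\Lambda_0|\le\sigma^{5/12})=O(\sigma^{-1/12})$. Together with Markov's inequality, this yields $\mathbb P(\Omega)=O(\sigma^{-1/12})$, with a constant depending only on $\theta$. □

## 2. Main Results

**Theorem 1.** *Let $E$ satisfy* (H) *and admit no rotation. Let $A$ be $m$-accretive with $F\ne\emptyset$, and let $u,x_0\in C$. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $r_n>0$ satisfy $\sup\beta_n<1$,* (C1) *and* (C2)*. Then the sequence* (1.1) *converges strongly to $Qu$.*

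*Proof.* After a translation, $Qu=0$. Fix $\theta>0$ with $\beta_n\le1-\theta$ for all $n$. We shall bound the number of visits to a weakly compact set disjoint from $F$, first for trajectories and then for free orbits. Two observations are used in both cases.

*Selection.* Let $B_k$ be finite sets with $|B_k|\to\infty$. For each $i\in\mathbb N$, let $\phi_i^k$ map $B_k$ into a compact metric space $K_i$. We can pass to a subsequence and shrink the $B_k$, keeping $|B_k|\to\infty$, so that every $\phi_i^k$ converges to a constant uniformly on $B_k$. Indeed, by compactness there is a point of $\prod K_i$ all of whose neighbourhoods have preimages of unbounded cardinality.

*A relation on $C$.* For $y,y'\in C$ and $h\ge0$, write $y\prec_hy'$ if
$$\Delta_{S(h)v}(y')\le\Delta_v(y)\quad\text{for all }v\in C.$$
This relation passes to weak limits. With $v=y$ it gives

$$\|y'-S(h)y\|^p\le\|y'\|^p-\|y\|^p .\tag{2.1}$$

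By (1.3), points $\pi\tilde x,\pi\tilde x'\in C$ satisfy $\pi\tilde x\prec_h\pi\tilde x'$ whenever

$$\|\tilde x'\|=\|\tilde x\|\quad\text{and}\quad\|\tilde x'-S(h)v\|\le\|\tilde x-v\|\ \text{ for all }v\in C.\tag{2.2}$$

**Claim 1.** *Let $M\subset E\setminus F$ be weakly compact, and let $R,V>0$. There is $N$ with the following property. If $w\in D_V$ and $\|w\|\le R$, then $\{t\ge0:S(t)w\in M\}$ contains at most $N$ points at mutual distances at least $1$.*

Suppose not. Then there are such trajectories $w^k(t)$ and finite sets $B_k$ of visiting times with $|B_k|\to\infty$. By thinning, assume that $\min B_k$ and the least gap in $B_k$ tend to infinity. Put $w^k(t)=w^k(0)$ for $t<0$.

*(a) Construction of an isometry group.* Let $\mathcal G$ be the smallest family of sequences of curves $g=(g^k)$ which contains $0$ and all $(w^k(\cdot+h))$, $h\in\mathbb Q$, and is closed under pointwise barycenters with rational weights. It is countable and invariant under rational shifts. Each of its members is $C$-valued, bounded and uniformly equicontinuous.

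By selection, for all $g,g'\in\mathcal G$ the numbers $\|g^k(t)-g'^k(t)\|$ converge, and the vectors $g^k(t)$ converge weakly, to constants uniformly for $t\in B_k$. Put $I_k=[\min B_k,\max B_k]$. We show that

$$\sup_{s,t\in I_k,\ s\le t}\|g^k(t)-S(t-s)g^k(s)\|\to0\qquad(g\in\mathcal G).\tag{2.3}$$

This is clear for the generators. Let $g$ be a barycenter of members $g_i$ satisfying (2.3), and put $m_k(t)=\sum\lambda_i\|g_i^k(t)-g^k(t)\|^p$. Uniformly for $s\le t$ in $I_k$,
$$m_k(t)\le\sum\lambda_i\|g_i^k(t)-S(t-s)g^k(s)\|^p\le m_k(s)+o(1).$$
Since $m_k$ has the same limit at both ends of $I_k$, it converges to that limit uniformly on $I_k$. So $S(t-s)g^k(s)$ is an almost minimizer at time $t$, and (2.3) follows.

By (2.3), each $\|g^k(t)-g'^k(t)\|$ is nonincreasing on $I_k$ up to $o(1)$. Hence it too converges to a constant uniformly on $I_k$.

Choose $t_k\in B_k$, neither first nor last, and put $\hat g(s)=[g^k(t_k+s)]\in\tilde E$ for $s\in\mathbb R$. The closure $K$ of $\{\hat g(0):g\in\mathcal G\}$ is stable and contains $0$. The formula $U_s\hat g(0)=\hat g(s)$ defines a continuous group of isometries of $K$ fixing $0$. By strict convexity they are affine. Every vector of $\operatorname{span}K$ is a multiple of a vector of $K-K$. So $(U_s)$ extends to a strongly continuous group of linear isometries of $Z=\overline{\operatorname{span}}\,K$.

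The subspace $Z$ is stable. To see this, write $z_1,\dots,z_n\in\operatorname{span}K$ as $z_i=c(v_i-v_i')$, with $v_i,v_i'\in K$ and $c>0$. Then all the points $\frac1n\sum_lv_l'+z_i/(cn)$ lie in $K$, and barycenters commute with translations and dilations.

Lemma 6 now applies. Write $z=z_c+z_d+z_1$ for the resulting decomposition.

*(b) The compact part.* Let $z\in K$. By (2.2) and (2.3),

$$\pi U_sz\prec_h\pi U_{s+h}z\qquad(s\in\mathbb R,\ h\ge0).\tag{2.4}$$

A relatively compact isometric orbit is recurrent, so $U_{s_n}z_c\to z_c$ for some $s_n\to\infty$. Then $\pi U_{s+s_n}z\rightharpoonup\pi U_sz_c$, and (2.4) holds with $z_c$ in place of $z$.

By (2.1), the function $\|\pi U_sz_c\|$ is nondecreasing. Being recurrent, it is constant. Using (2.1) again, we obtain

$$\pi U_{s+h}z_c=S(h)\pi U_sz_c .\tag{2.5}$$

For $z,z'\in K$, the recurrent function $\|\pi U_s(z_c-z_c')\|$ is therefore nonincreasing, hence constant. By density, $\|\pi U_sv\|=\|\pi v\|$ for all $v\in Z_c$.

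Thus $G_s\pi v=\pi U_sv$ defines a strongly continuous isometry group on $Y=\overline{\pi Z_c}$, with relatively compact orbits. As an $L^p$-summand of $Z$, the subspace $Z_c$ is stable. Hence $Y$ is stable, and by Lemma 4 it is the range of a contractive projection on $E$. Since $E$ admits no rotation, $G_s=I$. Now (2.5) shows that $\pi z_c\in F$ for all $z\in K$.

*(c) Counting visits.* Take $z=[w^k(t_k)]$ and $f=\pi z_c\in F$. Put
$$y(s)=\pi U_sz=f+\pi U_sz_d,\qquad\rho^p=\|z\|^p-\|y(0)\|^p .$$
Then $y(0)\in M$. Let $\varepsilon>0$. By (2.1) and (2.4), $\|y(s)\|$ is bounded and nondecreasing. So there is a rational $s>0$ with
$$\|y(s+h)-S(h)y(s)\|\le\varepsilon\qquad(h\ge0).$$
By the selection and Lemma 1, uniformly for $t\in B_k$,
$$\|w^k(t+s)-y(s)\|^p\to\|z\|^p-\|y(s)\|^p\le\rho^p,\qquad\|w^k(t)-f\|^p\to\rho^p+\|y(0)-f\|^p .$$

Fix $N$ and let $T=\max B_k$. For each of the first $N$ elements $t$ of $B_k$, apply $S(T-t-s)$ to get
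$$\|w^k(T)-f-\pi U_{T-t}z_d\|\le\rho+\varepsilon+o(1).$$
Average these inequalities and use Lemma 6(iii):
$$(\rho^p+\|y(0)-f\|^p)^{1/p}\le\rho+\varepsilon+N^{1/p-1}\|z_d\| .$$
Since $N$ and $\varepsilon$ are arbitrary, $y(0)=f$. This contradicts $M\cap F=\emptyset$ and proves Claim 1.

**Claim 2.** *Let $M\subset E\setminus F$ be weakly compact, and let $R>0$. There is $N$ with the following property. Take any free orbit with $\|x_0\|\le R$ and any parameters with $\beta_n\le1-\theta$. If $n_1<\dots<n_l$, all $x_{n_i}\in M$, and $r_{n_i}+\dots+r_{n_{i+1}-1}>1$ for $i<l$, then $l\le N$.*

Suppose that the $k$-th of a sequence of such orbits has a set $B_k$ of such indices, with $|B_k|\to\infty$. We omit the superscript $k$ on the orbits and their parameters. By selection, uniformly for $n\in B_k$, the norms $\|x_n\|$ converge and
$$x_n\rightharpoonup\bar y\in M,\qquad\operatorname{dist}(x_n,D_V)\to d_V\quad(V\in\mathbb N).$$
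Put $I_k=[\min B_k,\max B_k]$. For $f\in F$, the sequence $\|x_n-f\|$ is nonincreasing, and by Lemma 1 it has the same limit at both ends of $I_k$. Hence

$$\|x_n-f\|\text{ converges to a constant uniformly on }I_k\qquad(f\in F).\tag{2.6}$$

*(a) The steps are small.* The resolvent identity gives $\|J_rx\|\le\|(x+J_rx)/2\|\le\|x\|$. By uniform convexity, on bounded sets $\|x-J_rx\|$ is small whenever $\|x\|-\|J_rx\|$ is small. Moreover,
$$\|x_n\|-\|x_{n+1}\|\ge\theta\big[(1-\gamma_n)(\|x_n\|-\|a_n\|)+\|z_n\|-\|b_n\|\big].$$
So, uniformly for $n,n+1\in I_k$,

$$\min\{1-\gamma_n,\|x_n-a_n\|\}\to0,\qquad\|z_n-b_n\|\to0,\qquad\|x_n-b_n\|\to0 .\tag{2.7}$$

We show that $\sigma_k=\sum_{n,n+1\in I_k}r_n^2$ is bounded. Suppose instead that $\sigma_k\to\infty$ along a subsequence. Put $n=\max B_k$, and let $m$ be the least index in $I_k$ such that $r_i\le1$ for $m\le i<n$.

If the sums $\sum_{m\le i<n}r_i^2$ are unbounded, Lemma 8 gives $\|x_n-J_1x_n\|\to0$ along a further subsequence.

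If they are bounded, then $m-1\in I_k$ and $r_{m-1}>1$ for large $k$. By (2.7), $\|x_m-b_{m-1}\|\to0$ and $b_{m-1}\in D_{V_k}$ with $V_k\to0$. Lemma 7 gives $\operatorname{dist}(x_n,D_{V_k})\to0$, and again $\|x_n-J_1x_n\|\to0$.

In both cases $\bar y\in F$, which is false. So $(\sigma_k)$ is bounded.

Apply selection to the partial sums of $\sum r_n^2$, and redefine $I_k$ accordingly. We may then assume that $\sigma_k\to0$. From now on $I_k$ is kept fixed. Put $t_n=\sum_{\min I_k\le i<n}\tau_i$. The mesh of these times tends to zero, and the times $t_n$, $n\in B_k$, are $\theta$-separated.

*(b) Comparison with trajectories.* For each $V\in\mathbb N$, choose $w_{k,V}\in D_V$ with $\|x_{\min I_k}-w_{k,V}\|\to d_V$. Apply Lemma 7 between $n$ and each end of $I_k$. Uniformly on $I_k$, this gives

$$\|x_n-S(t_n)w_{k,V}\|\le d_V+o(1),\qquad\operatorname{dist}(x_n,D_V)\ge d_V-o(1).\tag{2.8}$$

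Shrink $B_k$ once more, so that $S(t_n+s)w_{k,V}$ converges weakly to some $f_V(s)$, uniformly for $n\in B_k$, for all $V$ and all rational $s\ge0$. Claim 1 forces $f_V(s)\in F$. Indeed, otherwise the trajectories would visit too often a weakly compact neighbourhood of $f_V(s)$, relative to a ball, which misses $F$. Since the trajectories are $V$-Lipschitz, these conclusions extend to all real $s\ge0$.

For $0\le s\le1$, let $n_k(s)$ be the first index with $t_n\ge t_{\min B_k}+s$, and put $y(s)=\pi[x_{n_k(s)}]$. Thus $y(0)=\bar y$. Lemma 7, (2.6) and the density of $D(A)$ in $C$ give (2.2). Therefore

$$\pi[x_{m_k}]\prec_h\pi[x_{m_k'}]\quad\text{if }m_k\le m_k'\text{ in }I_k\text{ and }h=\lim_{\mathcal U}(t_{m_k'}-t_{m_k})<\infty.\tag{2.9}$$

In particular $\|y(s)\|$ is nondecreasing. Fix a point $s\in(0,1)$ at which it is continuous.

*(c) Identification of the weak limit.* The number $d=\lim_Vd_V$ may be positive, so (2.8) alone does not show that $y(s)\in F$. For $0<\ell<1-s$, put $H_k=[n_k(s),n_k(s+\ell))$. We first prove that

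$$\liminf_k\ \inf_{v\in E}\ \max_{n\in H_k}\|x_n-v\|\ge d .\tag{2.10}$$

Let $\Psi_k(v)$ be the average of $\|x_n-v\|^p$ over $H_k$ with weights $\tau_n$. Let $b$ be its minimizer, so that $\|b\|\le2R$. Fix $\lambda>0$, and put $v=J_\lambda b$ and $a=(b-v)/\lambda\in Av$. Then $\|v\|\le2R$ and $\|a\|\le4R/\lambda$.

Accretivity and convexity give, for all $x$ and $r$,
$$\|J_rx-v\|^p\le\|x-v\|^p-pr\langle a,j(J_rx-v)\rangle .$$
Apply this to both resolvents in $T_n$. By (2.7) and the uniform continuity of $j$ on bounded sets,
$$\|x_{n+1}-v\|^p\le\|x_n-v\|^p-p\tau_n\big(\langle a,j(x_n-v)\rangle+o(1)\big).$$
Summation gives $p\sum_{H_k}\tau_n\langle a,j(x_n-v)\rangle\le(3R)^p+o(1)$.

We have $b=v+\lambda a$ and $\sum_{H_k}\tau_n\to\ell$. Convexity and (2.8) therefore yield
$$\Psi_k(b)\ge\Psi_k(v)-\lambda(3R)^p/\ell-o(1)\ge d^p-\lambda(3R)^p/\ell-o(1).$$
Letting $k\to\infty$ and then $\lambda\to0$ proves (2.10).

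Fix $V$, and put $w_k=S(t_{\min B_k}+s)w_{k,V}$. Apply (2.10) to the points $w_k+y(s)-f_V(s)$. Let $m_k\in H_k$ attain the maximum, and put $y'=\pi[x_{m_k}]$. By (2.8), $\|[x_{m_k}-w_k]\|\le d_V+V\ell$. Hence (1.3) gives
$$d^p\le(d_V+V\ell)^p+\|y'-y(s)\|^p-\|y'-f_V(s)\|^p .$$
By (2.9) and (2.1), for some $h\in[0,\ell]$,
$$\|y'-S(h)y(s)\|^p\le\|y(s+\ell)\|^p-\|y(s)\|^p .$$
So $y'\to y(s)$ as $\ell\to0$, and $\|y(s)-f_V(s)\|^p\le d_V^p-d^p$. Letting $V\to\infty$, we find that $f:=y(s)$ lies in $F$.

Finally, (2.6) for $0$ and $f$ gives $\Delta_f(\bar y)=\Delta_f(y(s))$. This means that
$$\|\bar y-f\|^p=\|y(0)\|^p-\|y(s)\|^p\le0 .$$
Thus $\bar y\in F$, a contradiction. Claim 2 is proved.

**Conclusion.** Now let $(x_n)$ be given by (1.1). It stays in $C$ and in the ball of radius $R=\max\{1,\|u\|,\|x_0\|\}$. Put $g(x)=\langle u,jx\rangle$. The subdifferential inequality gives

$$\|x_{n+1}\|^p\le(1-\alpha_n)\|x_n\|^p+p\alpha_ng(x_{n+1}).\tag{2.11}$$

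Let $\delta>0$. The set $M=\{x:\|x\|\le R,\ g(x)\ge\delta\}$ is weakly compact, and it misses $F$ by Lemma 3. Let $N$ be given by Claim 2. Choose $\eta>0$ such that $|g(x)-g(x')|\le\delta$ whenever $x,x'$ lie in the ball and $\|x-x'\|\le4R\eta$.

We have $\alpha_n\le\omega_n\to0$. By (C1), all large indices can be divided into consecutive blocks $[m,m')$ with
$$\eta\le\sum_{m\le n<m'}\alpha_n\le2\eta .$$
On such a block, let $(\hat x_n)$ be the free orbit with $\hat x_m=x_m$. Then $\|x_n-\hat x_n\|\le4R\eta$ for $m\le n\le m'$.

Call $n\in[m,m')$ *bad* if $g(x_{n+1})>2\delta$. In that case $\hat x_{n+1}\in M$. Let $n_1$ be the first bad index, and let $n_{i+1}$ be the first bad index with $r_{n_i+1}+\dots+r_{n_{i+1}}>1$. By Claim 2 there are at most $N$ indices $n_i$. Hence
$$\sum_{n\text{ bad}}\alpha_n\le\varepsilon_m:=N\sup_{l\ge m}\omega_l,$$
and $\varepsilon_m\to0$ by (C2).

Put $s_n=(\|x_n\|^p-2p\delta)^+$. From (2.11),
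$$s_{m'}\le e^{-\eta}s_m+pR^p\varepsilon_m,\qquad s_n\le s_m+pR^p\varepsilon_m\quad(m\le n\le m').$$
Therefore $s_n\to0$. Since $\delta$ is arbitrary, $x_n\to0=Qu$. □

The converse needs neither (H) nor a restriction on $\beta_n$. Its main idea, a slow passage from each coordinate axis to the next by almost lossless projections, comes from Hundal's example in Hilbert space [15].

**Theorem 2.** *Let $E$ be an infinite-dimensional reflexive space with a weakly continuous duality map, of any gauge. Then all parameters acceptable for $E$ satisfy* (C1) *and* (C2)*. In particular, no choice of $(r_n)$ makes $x_{n+1}=J_{r_n}x_n$ converge strongly to a zero for all $A$ and $x_0$.*

*Proof.* First take $A=\varepsilon I$ with $\varepsilon>0$, and $x_0=u\neq0$. Then $T_n=\kappa_n(\varepsilon)I$, where $e^{-2\varepsilon r_n}\le\kappa_n(\varepsilon)\le1$. Also $x_n=s_nu$, where
$$s_0=1,\qquad s_{n+1}=\alpha_n+(1-\alpha_n)\kappa_n(\varepsilon)s_n\ge\kappa_n(\varepsilon)s_n .$$
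Acceptability gives $s_n\to0$. Hence

$$\prod_{n\ge m}\kappa_n(\varepsilon)=0\qquad(m\ge0,\ \varepsilon>0).\tag{2.12}$$

For $\varepsilon=1$ and $r_{m+1}+\dots+r_n\le1$, the recursion gives $s_{n+1}\ge e^{-2}\big(1-\prod_{i=m}^n(1-\alpha_i)\big)$. Thus $1-e^{-\omega_m}\le e^2\sup_{n>m}s_n$, which proves (C2).

Now suppose that $\sum\alpha_n<\infty$, and let $p$ be given by Lemma 2. We begin with a construction in $\ell^p$.

For $0\le\psi\le\pi/2$, let $e_k(\psi)$ be the unit vector in the direction $(\cos\psi)e_k+(\sin\psi)e_{k+1}$. Define $P_{k,\psi}x=x$ if $x(k+1)\cos\psi\ge x(k)\sin\psi$. Otherwise replace the part $x'=x(k)e_k+x(k+1)e_{k+1}$ of $x$ by $\langle x',je_k(\psi)\rangle e_k(\psi)$. This mapping consists of two linear contractions which agree on the separating hyperplane. So it is nonexpansive.

For each $k$ choose a partition $0=\psi_0<\dots<\psi_l=\pi/2$. List the mappings $P_{k,\psi_1},\dots,P_{k,\psi_l}$, for $k=1,2,\dots$ in turn, as $P_1,P_2,\dots$. Put $v_0=e_1$ and $v_i=P_iv_{i-1}$. Each step turns a multiple of $e=e_k(\psi_{t-1})$ into a multiple of $e'=e_k(\psi_t)$. Its relative loss of norm is
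$$1-\langle e,je'\rangle\le\langle e'-e,je'-je\rangle=o(\psi_t-\psi_{t-1}),$$
uniformly in the angle. With fine enough partitions we therefore have
$$\tfrac12\le\|v_i\|\le1,\qquad v_i\rightharpoonup0 .$$
On the segment $\Sigma_i=[v_{i-1},v_i]$, we have $P_i\equiv v_i$ and $P_l=I$ for all $l<i$. Put $\Sigma_0=\{v_0\}$.

Let $\eta=1/40$, and choose $n_0$ with $\sum_{n\ge n_0}\alpha_n\le\eta$. By (2.12) we can choose, successively, $\varepsilon_i\in(0,2^{-i}]$ and $n_i>n_{i-1}$ with
$$\varepsilon_i\sum_{n<n_{i-1}}r_n\le\eta2^{-i},\qquad\prod_{n_{i-1}\le n<n_i}\kappa_n(\varepsilon_i)\le\eta2^{-i}.$$
Each $e_k$ occurs in only finitely many segments. So Lemma 2 provides $L,L'$ for which the numbers $\mu_i=\max_{\Sigma_i}\|L'Lx-x\|$ satisfy
$$\mu_i\le\eta,\qquad2\sum_{i\ge0}\mu_i\sum_{n<n_i}r_n\le\eta .$$

Define
$$B=\sum_{i\ge1}\varepsilon_i(I-P_i),\qquad A=I-L(I-B)L',\qquad u=x_0=Lv_0 .$$
Since $I-B$ is nonexpansive, $A$ is $m$-accretive. Also $A0=0$. With $\varepsilon_0=0$, for $x\in\Sigma_i$ we have
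$$\|ALx-\varepsilon_iL(x-v_i)\|\le\zeta_i:=\mu_i+2\sum_{l>i}\varepsilon_l .$$
Apply this at $x'=v_i+(x-v_i)/(1+r\varepsilon_i)\in\Sigma_i$. It gives $\|J_rLx-Lx'\|\le r\zeta_i$, and hence
$$\big\|T_nLx-L\big(v_i+\kappa_n(\varepsilon_i)(x-v_i)\big)\big\|\le2r_n\zeta_i\qquad(x\in\Sigma_i).$$

Use this estimate with $i=0$ for $n<n_0$; there the anchor $u=Lv_0$ causes no error. For $i\ge1$, use it for $n_{i-1}\le n<n_i$, starting from $v_{i-1}$. By nonexpansiveness the errors at most add up:

- the terms $2r_n\zeta_i$ contribute at most $5\eta$;
- the distances remaining to $v_i$ at the ends of the stages contribute at most $2\eta$;
- the anchor terms with $n\ge n_0$ contribute at most $2\eta$.

Thus $\|x_{n_i}-Lv_i\|\le9\eta$ for all $i$.

We have $Lv_i\rightharpoonup0$ and $\|Lv_i\|\ge\|L'Lv_i\|\ge\frac12-\eta$. A strong limit $x$ of $(x_n)$ would therefore satisfy both $\|x\|\le9\eta$ and $\|x\|\ge\frac12-10\eta=10\eta$. This is impossible, so (C1) holds. □

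The next result is a discrete form of the resonance phenomenon in [8].

**Theorem 3.** *Let $E$ be any Banach space which admits a rotation. Then some parameters with $\beta_n=0$, $\gamma_n=1$ and $r_n=1/(n+1)$ satisfy* (C1) *and* (C2) *but are not acceptable for $E$.*

*Proof.* Let $Y$ and $(G_t)$ be as in (1.2). Let $P$ be a norm-one projection onto $Y$, and let $-B$ generate $(G_t)$. Put $Ax=Bx+\ker P$ for $x\in D(B)$. Then $J_r=(I+rB)^{-1}P$, so $A$ is $m$-accretive.

Identify $\operatorname{span}\{e,e'\}$ with $\mathbb C$, with $e=1$ and $e'=i$. On this plane $J_r$ is multiplication by $(1-ir)^{-1}$, and the only zero of $A$ in it is $0$.

Let $\psi_n=\sum_{l<n}\arctan r_l$. Put $\alpha_n=r_n/(1+\psi_{n+1})$ if $\cos\psi_{n+1}\ge\frac12$, and $\alpha_n=0$ otherwise. Then $\alpha_n/r_n\to0$, so (C2) holds. The $k$-th full turn of $\psi_n$ contributes an amount of order $1/k$ to $\sum\alpha_n$, so (C1) holds.

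Take $u=x_0=1$ and put $s_n=\operatorname{Re}(e^{-i\psi_n}x_n)$. Then
$$s_{n+1}=\alpha_n\cos\psi_{n+1}+\frac{(1-\alpha_n)s_n}{\sqrt{1+r_n^2}}\ge\frac{\alpha_n}2+(1-\alpha_n)s_n-r_n^2 .$$
Since $\sum r_n^2<\infty$, we get $\liminf s_n\ge\frac12$. Thus $(x_n)$ does not converge to a zero. □

**Corollary 1.** *For a space $E$ satisfying* (H)*, the following are equivalent.*

(a) *$E$ admits no rotation.*

(b) *All parameters satisfying $\sup\beta_n<1$,* (C1) *and* (C2) *are acceptable for $E$.*

(c) *For every $m$-accretive operator with a zero, every trajectory $S(t)w$ converges weakly as $t\to\infty$.*

*Proof.* Theorems 1 and 3 give (a)⇔(b). The operator in Theorem 3 has the periodic trajectory $G_te$, so (c) implies (a).

Assume (a), and let $w\in D(A)$. By Claim 1, all weak cluster points of $S(t)w$ lie in $F$. Since $\|S(t)w-f\|$ converges for each $f\in F$, Lemma 1 shows that there is only one. Nonexpansiveness extends the conclusion to all $w\in C$. □

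**Corollary 2.** *Let $1<p<\infty$. Let $E$ be either the real space $\ell^p$ with $p\neq2$, or an infinite-dimensional closed subspace of it with $p$ not an even integer. Then parameters with $\sup\beta_n<1$ are acceptable for $E$ if and only if they satisfy* (C1) *and* (C2)*. In that case* (1.1) *converges strongly to $Qu$.*

*Proof.* These spaces satisfy (H). A norm-one complemented subspace of $\ell^p$ is isometric to $\ell^p$ or to some $\ell_n^p$ [20, Theorem 2.a.4]. For $p\ne2$ its surjective isometries are signed permutations, so its strongly continuous isometry groups are trivial. If $p$ is not an even integer, then $\ell^p$ contains no Euclidean plane [10], so none of its subspaces admits a rotation. Now apply Theorems 1 and 2. □

The scalar field matters here. Complex $\ell^p$ admits the rotation $x\mapsto e^{it}x$, so (C1) and (C2) are not sufficient in it. We do not know whether Theorem 1 remains true for $p=2$, without uniform convexity and uniform smoothness, or, with a suitable form of (C2), when $\sup\beta_n=1$.
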